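# A-stabilization of cycles and the ranges of polynomials omitting a compact set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set $S_n^T$ of multipliers for which a $T$-cycle can be stabilized by averaging with $n$ complex coefficients. Solyanik found this set for $T=1$. We prove that for every fixed $T\ge2$ it is a disk punctured at $1$, up to a factor $1+O(n^{-1/2})$ in the radius. The radius is comparable to $\exp\big(T\sqrt{2\pi n\tan(\pi/2T)}\,\big)$. This follows from a theorem on $T$-symmetric polynomials that omit, in the unit disk, a $T$-symmetric compact set which has at least two points and neither contains $0$ nor separates it from $\infty$.

## 1. Introduction

Dmitrishin, Stokolos and their coauthors [5], [6] investigated an averaging feedback which stabilizes cycles of real maps. Solyanik [10] carried it over to complex maps. He determined exactly which multipliers of a *fixed point* can be handled with $n$ coefficients. Here we consider the same question for cycles of any length, and for multipliers known only approximately.

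### 1.1. A-stabilization

Let $f$ have a $T$-cycle with multiplier $\mu$. Given complex numbers $a_1,\dots,a_n$ with sum $1$, replace the iteration of $f$ by
$$z_m=a_1f(z_{m-1})+a_2f(z_{m-1-T})+\dots+a_nf(z_{m-1-(n-1)T}).$$
Put $p(z)=a_n+a_{n-1}z+\dots+a_1z^{n-1}$. As in [5], [10], the cycle is called *stabilized* if all roots of
$$\chi_T(z)=z^{(n-1)T+1}-\mu\,p(z)^T$$
lie in the open unit disk $\Delta$. Let $S^T(p)$ be the set of such $\mu$, and let $S_n^T$ be its union over all choices of $a_1,\dots,a_n$. For a compact set $M$, let $\operatorname{ord}_T(M)$ be the least $n$ for which $M\subseteq S^T(p)$ for some $p$. Stability is an open condition, so the convention $a_1\ne0$ of [10] does not affect these definitions.

### 1.2. The stabilization domain

Theorem 1 of [10] says that $S_n^1$ is the image of $\Delta$ under $1-(1-z)^n$. Hence $\operatorname{ord}_1(\{\mu\})\asymp\log|\mu|$ for large $\mu$.

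For $T\ge2$, the coefficient lemma of [10] bounds the radius of $S_n^T$ by $2^{(n-1)T+1}-1$. The constructions in [6] and [10] reach only a power of $n$. For instance, $(-n^2,1)\subset S_n^2$ by [6].

We show that for $T\ge2$ the set $S_n^T$ is almost a punctured disk, and we find its radius up to a bounded factor. In particular, uniformly in $\arg\mu$,
$$\operatorname{ord}_T(\{\mu\})=\frac{\log^2|\mu|}{2\pi T^2\tan\frac{\pi}{2T}}+O(\log|\mu|)\qquad(T\ge2,\ \mu\to\infty).\tag{1.1}$$
The logarithmic order is listed in the introduction of [10] without a restriction on $T$, and is proved there for $T=1$. By (1.1), it fails for every other $T$.

### 1.3. Stabilization of a family of maps

Suppose we know only that the multiplier lies in $\mu K$, where $K$ is a fixed nonempty compact set and $0$ belongs to the unbounded component of $\mathbb C\setminus K$. We prove an analogue of (1.1) for every such $K$ and every $T\ge1$, apart from Solyanik's case, in which $T=1$ and $K$ is a point.

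The underlying question is a maximal range problem in the sense of Córdova and Ruscheweyh [3], [4]. For simply connected domains, [10] uses the approximation theorem of Andrievskii and Ruscheweyh [1]. Our domains surround the omitted set, so the universal covering takes the place of the Riemann map.

The closest results for analytic functions are the sharp Schottky theorems of Hempel [8] and of Kraus and Roth [9]. Together with Bernstein's growth inequality, they bound the radius by $e^{O(\sqrt n)}$. They give neither the right exponent nor polynomials attaining it. The construction of such polynomials is the main part of this paper. Classical tools are collected in the Appendix.

## 2. The set $S_n^T$

**Theorem 1.** *Let $T\ge2$, and put*
$$\kappa_T=T\sqrt{2\pi\tan\frac{\pi}{2T}},\qquad R_n=\sup\{|\mu|:\mu\in S_n^T\}.$$
*There are $c,C>0$, depending only on $T$, such that for all sufficiently large $n$*
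$$c\,e^{\kappa_T\sqrt n}\le R_n\le C\,e^{\kappa_T\sqrt n}$$
*and*
$$\Big\{|\mu|\le\Big(1-\frac C{\sqrt n}\Big)R_n\Big\}\setminus\{1\}\ \subseteq\ S_n^T\ \subseteq\ \{|\mu|<R_n\}\setminus\{1\}.$$
*Moreover, each $\mu\in[-c\,e^{\kappa_T\sqrt n},0)$ can be stabilized with real $a_1,\dots,a_n$.*

Formula (1.1) follows at once. For negative $\mu$ it remains true when only real coefficients are allowed. The proof of Theorem 1 is completed in Section 7.

**Remark.** Unlike the description of $S_n^1$, this one is asymptotic. We do not decide whether $R_ne^{-\kappa_T\sqrt n}$ converges.

## 3. Duality and stabilization for a set of multipliers

Fix $T\ge1$ and put $\omega_T=e^{2\pi i/T}$. Throughout, $E$ satisfies the following condition.

**(E)** *$E\subset\mathbb C$ is compact and has at least two points, $\omega_TE=E$, and $0$ lies in the unbounded component $\Omega$ of $\mathbb C\setminus E$.*

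Let $\mathcal Q_n(E)$ consist of the polynomials $q(z)=zP(z^T)$, $\deg P\le n-1$, which omit $E$ in $\bar\Delta$. This class contains $q(z_0z)$ whenever it contains $q$ and $|z_0|\le1$. Thus
$$\Omega_n:=\bigcup_{q\in\mathcal Q_n(E)}q(\bar\Delta)=\{q(1):q\in\mathcal Q_n(E)\}\subset\Omega .$$
The sets $\Omega_n$ increase with $n$ and are invariant under multiplication by $\omega_T$. They are open, since a small multiple of $z$ may be added to $q$.

Let $K$ be as in Section 1.3 and put $E=\{w:w^{-T}\in K\}$. Then (E) holds unless $T=1$ and $K$ is a point. Put $p^*(z)=a_1+\dots+a_nz^{n-1}$. Reversing the coefficients of $\chi_T$ gives $1-\mu zp^*(z)^T$. Hence $\mu K\subseteq S^T(p)$ exactly when $\mu^{1/T}zp^*(z^T)$ omits $E$ in $\bar\Delta$. This is the $p/q$ duality of [10], and it gives
$$\operatorname{ord}_T(\mu K)\le n\iff \mu=w^T\text{ for some }w\in\Omega_n.\tag{3.1}$$

Let $\Pi=\{\Re W>0\}$. Choose the universal covering $G:\Pi\to\Omega$ so that
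$$G(W+2\pi i)=G(W),\qquad e^{-W}G(W)\to c_0\ne0\quad(\Re W\to\infty);\tag{3.2}$$
see the Appendix. Define the *height* of the origin by
$$h=h(E)=\max\{\Re W:G(W)=0\},\qquad\text{and put}\quad\alpha=Th.$$
After a vertical translation we may assume that $G(h)=0$.

**Theorem 2.** *Assume* (E) *and put $\rho_n=\sup\{|w|:w\in\Omega_n\}$. There are $c,C>0$, depending only on $T$ and $E$, such that*
$$c\,e^{\sqrt{2\alpha n}}\le\rho_n\le C\,e^{\sqrt{2\alpha n}}.$$
*If $X\subset\Omega$ is closed in $\mathbb C$, then for all $n\ge n_0(X)$*
$$X\cap\{|w|\le(1-Cn^{-1/2})\rho_n\}\subseteq\Omega_n.$$

The proof occupies Sections 4–6. By (3.1) we obtain the following.

**Corollary.** *Let $K$ be nonempty and compact, with $0$ in the unbounded component of $\mathbb C\setminus K$. Suppose that $T\ge2$ or that $K$ has at least two points. Then, with $E=\{w:w^{-T}\in K\}$,*
$$\operatorname{ord}_T(\mu K)=\frac{\log^2|\mu|}{2T^3h(E)}+O(\log|\mu|)\qquad(\mu\to\infty).$$

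**Example.** Let $T=1$ and $K=\{|w-1|\le\delta\}$, where $0<\delta<1$. Then $\Omega$ is a circular domain (compare [4]), $G(W)=(1-\delta e^W)/(1-\delta^2)$, and $h=\log(1/\delta)$. So any fixed relative uncertainty in the multiplier raises the order from $\log|\mu|$ to $\log^2|\mu|$, even for a fixed point.

From now on $n$ is large. Constants $c,C$ depend only on $T$ and $E$ unless indicated otherwise.

## 4. Necessary conditions

Fix $w_0\in E$ and put $N=nT$. We associate a bounded univalent function with the polynomial, in the spirit of the methods surveyed in [7].

**Lemma 1.** *If $q\in\mathcal Q_n(E)$ and $|z_0|=e^{-s}$ with $0\le s\le n^{-3/4}$, then*
$$\log|q(z_0)-w_0|\le\sqrt{2\alpha n}-\tfrac12Ns+C.$$

*Proof.* We may assume that $|q(z_0)|$ is so large that $q(z_0)\in G(\{\Re W>1\})$. Lift $q$ as $G\circ H$, with $H$ analytic near $\bar\Delta$ and $\Re H(z_0)>1$. Since $q(0)=0$, we have $\Re H(0)\le h$.

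By (3.2) there is a constant $R$ with $|G(W)-w_0|\le Re^{\Re W-1}$ for $\Re W\ge1$. Put $u_0=\log^+(|q-w_0|/R)$ where $\Re H>1$, and $u_0=0$ elsewhere. This function is continuous and subharmonic, and $0\le u_0\le\Re H$.

The polynomial $q-w_0$ has at most $N$ zeros, all outside $\bar\Delta$. Hence $\Re\frac{zq'}{q-w_0}\le N/2$ in $\bar\Delta$, and therefore
$$u_0(z)-u_0(rz)\le\tfrac N2\log\tfrac1r\qquad(0<r<1).$$

The function $u_1(Z)=\max\{u_0(z):z^T=Z\}$ is also continuous and subharmonic. Let $U\ge u_1$ be the Poisson integral of its boundary values. The harmonic function $\sum_{z^T=Z}\Re H(z)$ majorizes $u_1$, so $U(0)\le\alpha$. For $|Z|=1$,
$$U(Z)-U(rZ)\le u_1(Z)-u_1(rZ)\le\tfrac n2\log\tfrac1r .$$
By the maximum principle, the same bound for $U(Z)-U(rZ)$ holds in $\Delta$. Letting $r\to1$, we get $r\,\partial_rU\le n/2$ in $\Delta$.

Let $\tilde U$ be a conjugate of $U$, and put $F(Z)=Z\exp(-2(U+i\tilde U)/n)$. Then $\Re(ZF'/F)\ge0$, so $F$ is starlike univalent. Also $|F|<1$ and $|F'(0)|\ge e^{-2\alpha/n}$.

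At $Z=z_0^T$ we have $|F|=e^{-2D}$, where $D=Ts/2+U(z_0^T)/n$. Pick's inequality (8.1), extended by continuity if $s=0$, gives
$$1+\tfrac12D^2\le\cosh D\le e^{\alpha/n}\cosh\tfrac{Ts}2\le1+\frac\alpha n+Cn^{-3/2}.$$
Thus $nD\le\sqrt{2\alpha n}+C$. Since $\log|q(z_0)-w_0|\le U(z_0^T)+\log R$, the lemma follows. ∎

With $s=0$ we obtain the upper bound for $\rho_n$.

## 5. General solution

**Proposition.** *There is $r_0$ such that, for large $n$, the set $\Omega_n$ contains the annulus $r_0\le|w|\le c\,e^{\sqrt{2\alpha n}}$.*

The covering map may come exponentially close to $E$ and to $\infty$ at many places, which obstructs direct approximation. We proceed in three steps.

*Step 1.* We show that these places have small area.

*Step 2.* We avoid them by a change of variable.

*Step 3.* After a second change of variable, we approximate by a polynomial with an error smaller than the distance to $E$.

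### 5.1. Estimates of the covering map

Put $\phi(\xi)=G\big(h\frac{1+\xi}{1-\xi}\big)$. This is a universal covering $\Delta\to\Omega$ with $\phi(0)=0$. By uniqueness, $\phi(\omega_T\xi)=\omega_T\phi(\xi)$. For $W=x+iy\in\Pi$ define
$$\Phi(W)=\phi(\xi)^T,\qquad d(W)=\operatorname{dist}(\phi(\xi),E),\qquad\text{where }\ \xi^T=\frac{W-\alpha}{W+\alpha}.$$
The choice of the root $\xi$ does not matter. Moreover,
$$\Phi(W)=\frac{W-\alpha}{W+\alpha}\,\psi(W)^T\tag{5.1}$$
with $\psi$ analytic in $\Pi$.

**Lemma 2.**

(a) *In some half-plane $x>x_0$ we have $\Phi(W)=\exp(TW+O(1))$, with an analytic error term.*

(b) *For $x\ge\alpha/4$ we have $-C\le\log d(W)\le x+C$.*

(c) *In the strip $0<x<\alpha/2$ there is a positive subharmonic function $\ell$ such that $|\log d|\le2\ell$ and*
$$\int_{y_0}^{y_0+1}\!\!\int_0^{\alpha/2}\ell^{3/2}\,dx\,dy\le C\qquad(y_0\in\mathbb R).$$

*Proof.* Choose $|\arg\xi|\le\pi/T$ and put $W_0=h\frac{1+\xi}{1-\xi}$, so that $\phi(\xi)=G(W_0)$. We have
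$$W=h\sum_{j=0}^{T-1}\frac{1+\omega_T^j\xi}{1-\omega_T^j\xi}.$$
The terms with $j\neq0$ are bounded, and their real parts lie in $(0,\Re W_0]$. Hence $W_0=W+O(1)$ and $x/T\le\Re W_0\le x$. Also $W_0$ is analytic for $x>\alpha$. Now (a) and (b) follow from (3.2).

For (c), let $\lambda$ be the hyperbolic density of $\Omega$. Put $\delta(w)=\operatorname{dist}(w,E)$ and $L=|\log\delta|+C$. By (8.2),
$$\frac1{\delta L}\le\lambda\le\frac2\delta .\tag{5.2}$$
The left inequality shows that $\log L$ is $1$-Lipschitz in the hyperbolic metric. The metric of $\Pi$ is $|dW|/x$, and $L\circ G$ is bounded on the line $\Re W=\alpha$. Thus $L(G(W_0))\le C/x$ for $x<\alpha$.

Since $1+|w|^2\asymp1+\delta^2$, (5.2) allows us to choose the constant in
$$\ell_0(w)=\log\big(\lambda(w)(1+|w|^2)\big)+C$$
so that $L/2\le\ell_0\le CL$. In particular $\lambda(1+|w|^2)\ge c$, and so
$$0\le\nabla^2\ell_0=\lambda^2+4(1+|w|^2)^{-2}\le C\lambda^2 .$$
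Put $\ell(W)=\ell_0(\phi(\xi))$, which again does not depend on the root. The pullback of $\lambda$ is
$$\frac{2|d\xi|}{1-|\xi|^2}\le\frac{|dW|}{|\xi|^{T-1}x},$$
and $|\xi|^T\ge1/7$ for $x\le3\alpha/4$. Consequently
$$0<\ell\le C/x,\qquad0\le\nabla^2\ell\le C/x^2\qquad(0<x\le3\alpha/4).\tag{5.3}$$

Take a smooth cutoff $0\le\chi\le1$ which equals $1$ on $[0,\alpha/2]\times[y_0,y_0+1]$ and is supported in $x<3\alpha/4$, $|y-y_0|<2$. For $\tau>0$, integration by parts and (5.3) give
$$\iint\ell\;\nabla^2\big((x-\tau)_+^{3/2}\chi\big)=\iint(x-\tau)_+^{3/2}\chi\,\nabla^2\ell\le C.$$
On the left, the terms containing derivatives of $\chi$ are bounded, because $\ell x^{1/2}\le Cx^{-1/2}$. The remaining term is $\frac34\iint_{x>\tau}\ell\chi\,(x-\tau)^{-1/2}$. Letting $\tau\to0$, we get $\iint\ell\chi x^{-1/2}\le C$. Finally, $\ell^{3/2}\le C\ell x^{-1/2}$ by (5.3). ∎

### 5.2. A change of variable

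For $W\in\bar\Pi$ put
$$v=\frac{W+\alpha}{\sqrt n},\qquad t=t(W)=|v|+\frac1{|v|}\ge2 .$$
The map in the next lemma is of the kind used by Biane [2] for free convolution with a semicircular law.

**Lemma 3.** *There are a univalent map $\sigma:\{\Re W>-n^{-1/2}\}\to\Pi$ and a real number $\beta=\alpha+O(n^{-1/2})$ such that $\sigma(\beta)=\alpha$ and*
$$-C_1t^{3/4}\le\log d(\sigma(W))\le\Re W+C_1t^{3/4}\qquad(W\in\bar\Pi).\tag{5.4}$$
*Moreover, $\sigma(W)=W+O(1)$ for $\Re W\ge\sqrt{\alpha n}$.*

*Proof.* Let $d\nu=\ell^{3/2}t^{-9/8}\,dx\,dy$ on the strip $0<x<\alpha/2$. In this strip
$$t\asymp\frac{1+|y|}{\sqrt n}+\frac{\sqrt n}{1+|y|}.$$
Summing Lemma 2(c) over unit intervals in $y$, and using $9/8>1$, we find
$$\int|V+\alpha|^{-j}\,d\nu(V)\le Cn^{(1-j)/2}\qquad(j=0,1,2).\tag{5.5}$$
Define
$$g(Z)=n^{-1/2}+i\gamma+\int\frac{d\nu(V)}{Z+\bar V}\qquad(Z\in\Pi),$$
with $\gamma\in\mathbb R$ chosen to make $g(\alpha)$ real. Then
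$$\Re g(Z)=n^{-1/2}+\int\frac{\Re Z+\Re V}{|Z+\bar V|^2}\,d\nu(V).\tag{5.6}$$
By (5.5), $|\gamma|\le C$ and $0<g(\alpha)\le Cn^{-1/2}$.

Suppose that $2\tau:=\Re W+n^{-1/2}>0$. The map $Z\mapsto W+g(Z)$ takes values in $\{\Re Z\ge2\tau\}$ and is bounded on $\{\Re Z\ge\tau\}$. Apply Rouché's theorem on a large disk in the latter half-plane. It shows that
$$Z-g(Z)=W$$
has exactly one solution $Z=\sigma(W)$ in $\Pi$, and that this solution is simple. Thus $\sigma$ is analytic and univalent. Put $\beta=\alpha-g(\alpha)$.

Now let $W\in\bar\Pi$ and $Z=\sigma(W)$. Then $\Re g(Z)\le\Re Z$, so (5.6) gives
$$\int|Z+\bar V|^{-2}\,d\nu(V)\le1.\tag{5.7}$$
This applies to $Z=\alpha$ as well. By the Cauchy–Schwarz inequality,
$$|g(Z)-g(\alpha)|\le|Z-\alpha|,\qquad|g(Z)|\le C+\nu(\Pi)^{1/2}\le Cn^{1/4}.$$
The first bound gives $|W+\alpha|\le3|Z+\alpha|$. The second gives $|Z+\alpha|\le|W+\alpha|+Cn^{1/4}$. Hence $t(Z)\le Ct(W)$.

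If $\Re Z\le\alpha/4$, restrict (5.7) to the disk $|V-Z|<\frac12\Re Z$. On this disk $|Z+\bar V|\le\frac52\Re Z$ and $t(V)\asymp t(Z)$. The mean value inequality for $\ell^{3/2}$ yields $\ell(Z)^{3/2}\le Ct(Z)^{9/8}$. Therefore $|\log d(Z)|\le Ct(W)^{3/4}$.

If $\Re Z\ge\alpha/4$, then $\Re g(Z)\le C$ by (5.6), because $\nu$ has bounded mass over each unit interval in $y$. Hence $\Re Z\le\Re W+C$, and Lemma 2(b) applies. This proves (5.4).

Finally, if $\Re W\ge\sqrt{\alpha n}$, then $|g(Z)|\le C+\nu(\Pi)/\Re W\le C$. ∎

### 5.3. Polynomial approximation

Let $\Lambda\ge3$ be a constant, to be chosen below. Using principal branches, put
$$k(W)=\Lambda(v^{3/4}+v^{-3/4}),\qquad\zeta(W)=\frac{W-\beta}{W+\beta}\exp\frac{W+k(W)}n .$$
Since $\cos(3\pi/8)>1/3$, in $\bar\Pi$ we have
$$\tfrac13\Lambda t^{3/4}\le\Re k\le|k|\le2\Lambda t^{3/4},\qquad|k'|\le\frac{2\Lambda t^{3/4}}{|W+\alpha|}.\tag{5.8}$$
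Thus $|\zeta|>1$ on the imaginary axis, and $\zeta\to\infty$ as $W\to\infty$ in $\bar\Pi$. By Rouché's theorem, for $|z|\le1$ the equation $\zeta(V)=z$ has exactly one root $V=V(z)$ in $\Pi$, and this root is simple.

The function $\frac{\sigma-\alpha}{(\sigma+\alpha)\zeta}$ is analytic and has no zeros. So by (5.1) there is a function $B$, analytic near $\bar\Pi$, with
$$\zeta B^T=\Phi\circ\sigma .$$
Since $|\Phi|^{1/T}\le d+C$, (5.4) gives
$$|B(W)|\le\exp(\Re W+Ct^{3/4})\qquad(W\in\bar\Pi,\ |\zeta(W)|\ge1).\tag{5.9}$$

**Lemma 4.** *If $\Lambda$ is large enough and $n\ge n_0(\Lambda)$, there is a polynomial $P$ of degree at most $n-1$ such that*
$$|B(V)-P(z)|\le\tfrac12\min\{1,d(\sigma(V))\}\qquad(0<|z|\le1,\ V=V(z)).$$

*Proof.* In this proof $c$ and $C$ do not depend on $\Lambda$. We follow Dzyadyk's classical device of replacing the Cauchy kernel by a polynomial. Write $u=z/\zeta(W)$.

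*An integral formula.* Consider the form
$$B\,\frac{u^n}{1-u}\,\frac{d\zeta}\zeta=B\Big(\frac1{\zeta-z}-\sum_{m=0}^{n-1}\frac{z^m}{\zeta^{m+1}}\Big)d\zeta .$$
Its only possible poles in $\Pi$ are $V$ and $\beta$. The residue at $V$ is $B(V)$. The residue at $\beta$ is a polynomial in $z$ of degree at most $n-1$.

In $|B||\zeta|^{-n}$ the factors $e^{\pm\Re W}$ cancel. So for large $\Lambda$, (5.8) and (5.9) show that the integrals over large semicircles tend to $0$. The integral down the imaginary axis therefore equals $2\pi i$ times the sum of the two residues.

Put $j=\lfloor n/3\rfloor\ge n/4$ and
$$Q(u)=u^j\Big(\frac{1+u}2\Big)^j\frac{1-u^j}{j(1-u)}.$$
Since $Q(1)=1$, the quotient $(Q(u)-u^n)/(1-u)$ is a combination of the powers $u^m$ with $j\le m\le n-1$. On the axis $|u|^j\le\exp(-\Lambda t^{3/4}/12)$, so the corresponding integrals converge. Replacing $u^n$ by $Q(u)$ thus changes the integral by a polynomial in $z$ of degree at most $n-1$. We obtain $P$ with
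$$B(V)-P(z)=\frac1{2\pi i}\int_{i\infty}^{-i\infty}B\,\frac{Q(u)}{1-u}\,\frac{d\zeta}\zeta .\tag{5.10}$$
For $|u|\le1$ we have $|1+u|^2\le4-|1-u|^2$. Hence, on the axis,
$$\Big|\frac{Q(u)}{1-u}\Big|\le\frac8{n|1-u|^2}\exp\Big(-\frac{\Lambda t^{3/4}}{12}-\frac{n|1-u|^2}{32}\Big).\tag{5.11}$$

*Comparison of $t(V)$ with $t(W)$.* For $W=iy$ we have
$$\zeta=e^{i\theta}e^{k/n},\qquad\theta=\pi-2\arctan\frac y\beta+\frac yn .$$
Here $|1-u|\ge1-e^{-\Re k/n}\ge c\min(1,|k|/n)$, while $|u-ze^{-i\theta}|\le\min(2,|k|/n)$. Since $|k|\ge1$, it follows that
$$|e^{i\theta}-z|+\frac1n\le C|1-u|.\tag{5.12}$$
Also
$$|1-e^{i\theta}|\le\frac{2\beta}{|W+\beta|}+\frac{|y|}n\le\frac{Ct(W)}{\sqrt n}.\tag{5.13}$$

Next, $|\zeta(V)|\le1$ implies
$$\frac{\Re V}n\le\frac12\log\Big(1+\frac{4\beta\,\Re V}{|V-\beta|^2}\Big)\le\frac{2\beta\,\Re V}{|V-\beta|^2}.$$
Thus $|V|\le C\sqrt n$, and $|k(V)|\le C\Lambda n^{3/8}\le\sqrt n$ for $n\ge n_0(\Lambda)$. From $\frac{V-\beta}{V+\beta}=ze^{-(V+k(V))/n}$ we get
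$$\frac{2\beta}{|V+\beta|}\le|1-z|+\frac C{\sqrt n}.$$
Hence $t(V)\le C(1+\sqrt n\,|1-z|)$. Together with (5.12) and (5.13), this gives
$$t(V)\le C\big(t(W)+\sqrt n\,|1-u|\big).\tag{5.14}$$

*The error.* Multiply (5.10) by $\exp(C_1t(V)^{3/4})$, and use (5.9), (5.11), (5.12) and (5.14). The Gaussian factor in (5.11) absorbs $\exp\big(C(\sqrt n|1-u|)^{3/4}\big)$. For large $\Lambda$ we obtain
$$e^{C_1t(V)^{3/4}}|B(V)-P(z)|\le C\int_{\mathbb R}e^{-\Lambda t^{3/4}/24}\,\frac{|\theta'|+|k'|/n}{n\,(|e^{i\theta}-z|+1/n)^2}\,dy.\tag{5.15}$$
Put $\eta=\sup_{t\ge2}\Lambda t^2e^{-\Lambda t^{3/4}/24}$. This tends to $0$ as $\Lambda\to\infty$.

The set $mn\le|y|\le(m+1)n$ splits into at most four intervals, on each of which $\theta$ is monotone and varies by less than $2\pi$. On this set $t\ge m+1$. Also, uniformly for $|z|\le1$,
$$\int_0^{2\pi}\frac{d\theta}{n(|e^{i\theta}-z|+1/n)^2}\le C.$$
So the term with $\theta'$ contributes at most $C\eta\sum_{m\ge0}(m+1)^{-2}$. By (5.8), the term with $k'$ contributes at most
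$$C\eta\int_{\mathbb R}\frac{dy}{t\,|iy+\alpha|}\le C\eta\int_{\mathbb R}\frac{\sqrt n\,dy}{n+y^2}\le C\eta .$$
Choose $\Lambda$ so that the right side of (5.15) is at most $1/2$. The left inequality in (5.4) completes the proof. ∎

*Proof of the Proposition.* Fix $\Lambda$ and $P$ as in Lemma 4. For $0<|z|\le1$ and $V=V(z^T)$, the number $zB(V)$ is a $T$-th root of $\Phi(\sigma(V))$. Its distance to $E$ is therefore $d(\sigma(V))$. By Lemma 4, $zP(z^T)\in\mathcal Q_n(E)$.

Let $W=\sqrt{2\alpha n}+s$ with $|s|\le n^{1/4}$. Then $k(W)=O(1)$. Since $\beta=\alpha+O(n^{-1/2})$,
$$n\log|\zeta(W)|=\Re\Big(W-\frac{2\beta n}W\Big)+O(1)=2\Re s+O(1).$$
Thus $0<|\zeta(W)|<1$ when $\Re s\le-C$. In this region, Lemmas 2(a), 3 and 4 give
$$\zeta P(\zeta)^T=\Phi(\sigma(W))\Big(\frac{P(\zeta)}{B(W)}\Big)^T=\exp T\big(W+r(W)\big),\tag{5.16}$$
where $r$ is analytic and $|r|\le C$.

By Rouché's theorem, $W+r(W)$ takes every value $\sqrt{2\alpha n}+s$ with $|s|\le\frac12n^{1/4}$ and $\Re s\le-C'$. Hence $\Omega_n$ contains the annulus
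$$\sqrt{2\alpha n}-\tfrac13n^{1/4}\le\log|w|\le\sqrt{2\alpha n}-C'.$$
For large $n$ consecutive annuli overlap, and the sets $\Omega_n$ increase. The Proposition follows. ∎

## 6. The shape of the range

*Proof of Theorem 2.* Lemma 1 and the Proposition give the bounds for $\rho_n$. They extend to small $n$ because $0<\rho_1\le\rho_n\le\rho_{n+1}$. We now show that a single nearly extremal polynomial covers the outer part of the disk.

Choose $q\in\mathcal Q_n(E)$ with $\max_{\bar\Delta}|q|\ge\rho_n-1$. Rotate the variable so that
$$m:=|q(1)-w_0|=\max_{\bar\Delta}|q-w_0|=\rho_n+O(1).$$
Let $z_i$ be the zeros of $q-w_0$, and let $N'\le N$ be their number. Put $\varphi(s)=\log(q(e^{-s})-w_0)$ for $\Re s\ge0$. For $0\le s\le1$,
$$J(s):=\frac N2+\Re\varphi'(s)=\frac{N-N'}2+\frac12\sum_i\frac{|z_i|^2-e^{-2s}}{|z_i-e^{-s}|^2}\ge c\sum_i\frac s{|z_i-1|^2+s^2}.$$

Put $s_1=n^{-3/4}$. Since $\log m\ge\sqrt{2\alpha n}-C$, Lemma 1 gives $\int_0^{s_1}J\le C$. Hence
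$$\prod_i\big(1+s_1^2|z_i-1|^{-2}\big)\le C,\qquad\text{and so}\qquad\sum_i|z_i-1|^{-2}\le Cn^{3/2}.$$
In particular, every zero is at distance at least $cs_1$ from $1$. With a smaller $c$, for $|s|\le cs_1$, $\Re s\ge0$ and $z=e^{-s}$, we get
$$|\varphi''(s)|\le\sum_i\frac{|z_i|}{|z-z_i|^2}\le N+2\sum_i|z-z_i|^{-2}\le Cn^{3/2}.$$

At some point of $[0,cs_1]$ we have $J\le C/s_1$. Therefore $0\le J(0)\le Cn^{3/4}$. The derivative $\varphi'(0)$ is real, because $|q-w_0|$ attains its maximum on the circle at $1$. So $N_1:=-\varphi'(0)=N/2+O(n^{3/4})$. For fixed $A$, Taylor's formula now yields
$$\log q(e^{-\tau/N_1})=\varphi(0)-\tau+O_A(n^{-1/2})\qquad(|\tau|\le A,\ \Re\tau\ge0).$$
Here the replacement of $q-w_0$ by $q$ costs only $O_A(1/m)$.

By Rouché's theorem, the left side takes each value $\varphi(0)-\tau_0$ with $|\tau_0|\le A-1$ and $\Re\tau_0\ge C_An^{-1/2}$. Hence $\Omega_n$ contains the annulus
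$$me^{5-A}\le|w|\le me^{-C_A/\sqrt n}.$$
Fix $A$ so large that this annulus meets the one in the Proposition. Then
$$\{r_0\le|w|\le(1-Cn^{-1/2})\rho_n\}\subseteq\Omega_n .$$

It remains to cover the compact set $X\cap\{|w|\le r_0\}$. Any $w\in\Omega$ equals $\phi(\xi_0)$ for some $\xi_0\in\Delta$. A long Taylor section of $\phi(\xi_0z)$, corrected by a small multiple of $z$, belongs to some $\mathcal Q_n(E)$ and takes the value $w$ at $1$. Thus the increasing open sets $\Omega_n$ exhaust $\Omega$, and they eventually contain each compact subset of it. ∎

## 7. The case of one multiplier

*Proof of Theorem 1.* Here $T\ge2$, $K=\{1\}$ and $E=\{w:w^T=1\}$. By (3.1), $S_n^T=\{w^T:w\in\Omega_n\}$. This set is open and omits $1$, which gives the right-hand inclusion.

*The height.* Put $h_0=\frac\pi T\tan\frac\pi{2T}$. Consider the hyperbolic triangle in $\Pi$ with vertices $h_0$, $\infty$, $i\pi/T$. It is the image, under $\xi\mapsto h_0\frac{1+\xi}{1-\xi}$, of the triangle in $\Delta$ with vertices $0$, $1$, $e^{i\pi/T}$. Its angles are therefore $\pi/T$, $0$, $0$.

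Map this triangle conformally onto the sector $-\pi/T<\arg w<0$, sending the vertices to $0$, $\infty$, $1$. Schwarz reflection extends the map to a universal covering $G$ of $\mathbb C\setminus E$. The two sides ending at $\infty$ lie on $\Im W=0$ and $\Im W=\pi/T$. So $2T$ successive reflections fill a strip of width $2\pi$, whose far part covers a neighborhood of $\infty$ once. Thus $G$ satisfies (3.2).

The reflected triangles tile $\Pi$. Folding them back onto the original one does not increase hyperbolic distances, and sends every zero $W_1$ of $G$ to $h_0$. So, as $x\to+\infty$ along the real axis,
$$\log\frac x{\Re W_1}+o(1)=\operatorname{dist}_\Pi(W_1,x)\ge\operatorname{dist}_\Pi(h_0,x)=\log\frac x{h_0}.$$
Hence $h=h_0$ and $\alpha=\pi\tan\frac\pi{2T}$, so $T\sqrt{2\alpha}=\kappa_T$. Theorem 2 gives the bounds for $R_n=\rho_n^T$. It also gives the left-hand inclusion outside any fixed neighborhood of $1$.

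*A neighborhood of $1$.* The function $p_0(z)=(3-3z+z^2)^{1/T}$ is analytic for $|z|<\sqrt3$, and $1-zp_0^T=(1-z)^3$. Choose a polynomial $P_1$ for which $(P_1-p_0)/(1-z)^3$ is analytic and uniformly small on $\bar\Delta$. To obtain it, subtract from $p_0$ its quadratic Taylor polynomial at $1$, divide by $(1-z)^3$, and approximate the quotient. Then
$$1-zP_1(z)^T=(1-z)^3(1+\epsilon(z)),\qquad|\epsilon|<1\ \text{ on }\bar\Delta .$$
So $zP_1^T$ omits $1$ in $\Delta$. Because the zero is triple, the image of $\Delta$ contains a punctured neighborhood of $1$. For $z_0\in\Delta$, the polynomial $z_0^{1/T}zP_1(z_0z^T)$ lies in $\mathcal Q_n(E)$ once $n>\deg P_1$. Hence that punctured neighborhood lies in $S_n^T$.

*Real coefficients.* For the covering just constructed, $\Phi$ is real on the positive axis and negative on $(\alpha,\infty)$. Also $\ell(\bar W)=\ell(W)$. Hence $\nu$ is symmetric, and $\sigma$ and $\zeta$ commute with conjugation. It follows that $B$ is a $T$-th root of $-1$ times a function which is real on the positive axis. By (5.10), $P$ is the same root times a real polynomial $P_2$.

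Take $W=\sqrt{2\alpha n}-C$ in (5.16). There $P(\zeta)/B(W)$ is positive by Lemma 4. So $-zP_2(z)^T$ takes on $[0,1]$ a value below $-c\,e^{\kappa_T\sqrt n}$. It also vanishes at $0$. Each $\mu\in[-c\,e^{\kappa_T\sqrt n},0)$ therefore equals $-z_0P_2(z_0)^T$ for some $z_0\in(0,1)$. The real polynomial $p^*(z)=P_2(z_0z)/P_2(z_0)$ stabilizes this $\mu$. ∎

## 8. Appendix

### 8.1. The covering at a puncture

Under (E), the domain $\Omega$ is hyperbolic and $\infty$ is an isolated boundary point. The covering surface associated with a simple loop around $\infty$ is the punctured unit disk, and its projection to $\Omega$ has a simple pole at the puncture. Composing this projection with $e^{-W}$ gives (3.2). The resulting map $G$ is unique up to a vertical translation, so $h(E)$ is well defined.

### 8.2. Pick's inequality

If $F:\Delta\to\Delta$ is univalent and $F(0)=0$, then
$$\frac{|F(z)|}{(1+|F(z)|)^2}\ge|F'(0)|\,\frac{|z|}{(1+|z|)^2}.\tag{8.1}$$
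This is the lower bound in Koebe's growth theorem, applied to $F/(1+e^{i\vartheta}F)^2$ with $e^{i\vartheta}F(z)\ge0$.

### 8.3. The hyperbolic metric

Densities have curvature $-1$, so that $\nabla^2\log\lambda=\lambda^2$.

**Theorem A** (Hempel [8]; see also [9, Remark 1.4]). *The hyperbolic density of $\mathbb C\setminus\{0,1\}$ at $w$ is at least*
$$\Big(|w|\Big(\big|\log|w|\big|+\frac{\Gamma(1/4)^4}{4\pi^2}\Big)\Big)^{-1}.$$

Given $w\in\Omega$, let $w_1\in E$ be a nearest point and put $\delta=|w-w_1|$. Choose $w_2\in E$ with $|w_2-w_1|\ge\frac12\operatorname{diam}E$. Then $\Omega$ is contained in $\mathbb C\setminus\{w_1,w_2\}$ and contains the disk of radius $\delta$ about $w$. By monotonicity of the metric,
$$\frac1{\delta(|\log\delta|+C)}\le\lambda(w)\le\frac2\delta .\tag{8.2}$$
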